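# One Bias Is Enough: Verifiable Gradient Inversion Without Moving a Hyperplane

Claude

*Autonomous unpublished manuscript*

## Abstract

To recover arbitrarily large batches exactly, existing attacks on federated learning rewrite a ReLU layer and move its hyperplanes until every record is isolated. We ask whether the hyperplanes need to move at all.

For classifiers they do not. It suffices to shift one output bias of an honest model by arbitrarily small, predetermined amounts. After a change of variable, the gradient is a rational function of the shift with one pole per record. An eigendecomposition returns the inputs, and a rank test certifies them. We determine the exact number of rounds this takes for almost every batch of any size $B$. With $N$ neurons and $d$ features, it is $\lceil B/N\rceil+\lceil B/(d+1)\rceil+1$ when the backpropagated signals are in general position. In a high-dimensional random model, this is asymptotically optimal even among adaptive attacks that control every parameter.

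For least-squares regression the answer changes. A one-hidden-layer network can leak of order $Nd$ complete records without any record crossing a hyperplane, and it cannot leak more.

## 1 Introduction

In Federated Learning (FL), clients keep their data and share gradients (McMahan et al., 2017). Gradient inversion attacks recover the data from these gradients (Zhu et al., 2019). For tabular records, the attacker must also determine whether its output is correct, since a wrong record can look as plausible as a true one (Vero et al., 2023).

Diana et al. (2026) address this with VGIA. The server gives all neurons of the first layer the same weight vector and adjusts their biases until each slab between consecutive hyperplanes holds at most one record. It also redraws the last layer in every round. This reweights different records by different factors, so a span test detects the slabs that still need cutting.

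VGIA thus uses hyperplanes to separate records and reweighting to check the separation. We ask whether **reweighting alone can separate them**. The answer matters for defenses, because a client can easily reject a layer with identical rows (Carletti et al., 2025). Our contributions are the following:

- We give an attack on classifiers that changes a single output bias by an arbitrarily small amount. Its certificate is deterministic and sound for every batch (Proposition 4.1).
- We determine its exact number of rounds for ReLU networks of any depth, trained or not. There is no restriction on the batch size and no dependence on the gaps between records (Theorem 4.2).
- We show that it can match the best possible attack with full control of the model (Theorem 5.2). It remains fast on low-dimensional data when applied to a hidden layer (Theorem 5.3). We also quantify the precision it requires (Proposition 5.4).
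- For least squares, we determine up to a constant factor the batch size beyond which records must cross hyperplanes (Theorem 5.5).

## 2 Background and Related Work

**Attacks on unmodified models.** SPEAR and SPEAR++ recover batches exactly from one gradient, provided that $B\le\min(N,d)$ (Dimitrov et al., 2024; Bakarsky et al., 2025). Shariati and Alambardar Meybodi (2026) certify records in one round by repeatedly subtracting isolated samples. Their method applies to honest and crafted models and obtains at most one record per neuron.

**Attacks on crafted models.** Fowl et al. (2022) introduce parallel hyperplanes. CTP (Diana et al., 2025) and VGIA move them adaptively and reach arbitrary batch sizes, at a rate of at most $N$ records per round. Wang et al. (2023) obtain approximate reconstructions by tensor decomposition from a wide network with suitably drawn weights. Wen et al. (2022) are closest to our threat model, since they edit only the classification layer. However, their edits are large and serve to make one record dominate the gradient.

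**Algebraic tools.** Recovering poles and residues from a block Hankel matrix is classical realization theory (Ho and Kalman, 1966; Mayo and Antoulas, 2007). It can also be viewed as tensor decomposition with a Vandermonde factor (Sørensen and De Lathauwer, 2013). For regression we use the method of De Lathauwer (2006) for finding rank-one matrices in a subspace, analyzed for generic factors by Johnston et al. (2023). These decoders are not new. Our contribution is the reduction to them and the analysis of their rank conditions. Guarantees for generic factors do not apply directly, because all factors here are functions of the same inputs and contain ReLU zeros.

**Limitation of existing attacks.** To our knowledge, every previous attack that exactly recovers batches of arbitrary size uses a model far from the honest one.

## 3 Threat model

As in VGIA, the client runs full-batch FedSGD on fixed records $(\mathbf x_j,y_j)_{j=1}^B$ with $\mathbf x_j\in\mathbb R^d$. The model is deterministic and processes records separately. The server knows $B$, an assumption relaxed in Appendix B.2. It has no auxiliary data and no bounds on the features. Arithmetic is exact except in Proposition 5.4.

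Until Section 5.3, the loss is cross-entropy on logits $z_1,\dots,z_C$. A binary model with one logit corresponds to $C=2$ and $z_2\equiv0$. The server is given an honest model and a tolerance $\tau>0$. In round $t$, it may only add a number $c_t\in[-\tau,\tau]$ to the output bias of class 1.

No hidden activation changes, and every predicted log-probability changes by at most $\tau$. A test that is continuous in this bias and accepts the honest model with some slack therefore accepts every attack model when $\tau$ is small. A client that compares successive models can still notice that training has paused.

## 4 Our attack

### 4.1 Preliminaries

Fix a fully connected layer with $n$ inputs and $N$ neurons, which we call the attacked layer. The server only reads its gradient. Let $\mathbf h(\mathbf x)\in\mathbb R^{n+1}$ be its input with a 1 appended. For the first layer, $\mathbf h(\mathbf x)=\bar{\mathbf x}:=(\mathbf x,1)$.

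Subtracting $z_C$ from all logits does not change the loss, so we assume $z_C\equiv0$. In the honest model, the *odds* of class 1 are

$$\lambda(\mathbf x)=\frac{e^{z_1(\mathbf x)}}{Q(\mathbf x)},\qquad Q(\mathbf x)=\sum_{k\ge2}e^{z_k(\mathbf x)}.$$

Let $\mathbf J_k(\mathbf x)$ and $\mathbf g(\mathbf x)$ in $\mathbb R^N$ be the derivatives of $z_k$ and $\log\lambda$ with respect to the pre-activations of the attacked layer. Then

$$Q\,\mathbf g=\sum_{k\ge2}e^{z_k}(\mathbf J_1-\mathbf J_k).\tag{1}$$

We write $\lambda_j,\mathbf g_j,\mathbf h_j$ for the values at $\mathbf x_j$.

### 4.2 Attack method

**One pole per record.** After a shift $c$, the loss of a record is

$$\log(1+e^c\lambda)+\log Q-z_y-c\,\mathbb 1_{y=1}.$$

The gradient of the last three terms does not depend on $c$. With $u=e^{-c}$, the batch gradient for the weights and biases of the attacked layer is therefore

$$\mathbf G(c)=\mathbf G_\star+\frac1B\sum_{j=1}^B\frac{\lambda_j}{\lambda_j+u}\,\mathbf g_j\mathbf h_j^\top.\tag{2}$$

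The matrix $\mathbf G_\star$ is constant and contains all dependence on the labels.

**From gradients to moments.** Take distinct shifts $c_1,\dots,c_T$ and put $u_t=e^{-c_t}$. For $0\le m\le T-2$, the server computes

$$\mathbf H_m=\sum_{t=1}^T\gamma_{m,t}\,\mathbf G(c_t),\qquad \gamma_{m,t}=\frac{(-u_t)^m}{\prod_{s\ne t}(u_s-u_t)}.\tag{3}$$

By partial fractions,

$$\sum_t\frac{\gamma_{m,t}}{\lambda+u_t}=\frac{\lambda^m}{\prod_t(\lambda+u_t)}.$$

Multiplying by $\lambda$ and letting $\lambda\to\infty$ gives $\sum_t\gamma_{m,t}=0$. Hence $\mathbf G_\star$ cancels, and

$$\mathbf H_m=\sum_{j=1}^B\omega_j\lambda_j^m\,\mathbf g_j\mathbf h_j^\top,\qquad\omega_j=\frac{\lambda_j}{B\prod_t(\lambda_j+u_t)}>0.\tag{4}$$

**Verification and reconstruction.** Write $T=p+q+1$ with $p,q\ge1$. Form the block matrices

$$\mathbf K_0=[\mathbf H_{a+b}],\qquad\mathbf K_1=[\mathbf H_{a+b+1}],\qquad 0\le a<p,\quad 0\le b<q.$$

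**Proposition 4.1.** *For every model and batch, $\operatorname{rank}\mathbf K_0\le B$. If equality holds, the nonzero eigenvalues of $\mathbf K_1^\top(\mathbf K_0^\top)^+$ are $\lambda_1,\dots,\lambda_B$, counted with multiplicity. If in addition $\lambda_j$ is simple, the first $n+1$ entries of its eigenvector, divided by the last of these entries, equal $\mathbf h_j$.*

Here $^+$ denotes the pseudoinverse. The server can check both conditions from the gradients, so they form a certificate. For the first layer, $\mathbf h_j$ contains $\mathbf x_j$. For the second layer, $\mathbf x_j$ follows from a linear system whenever the weights of its active first-layer neurons span $\mathbb R^d$. Appendix B.1 treats the labels.

**Number of rounds.** Now let the model be a fully connected ReLU network. Up to a null set, $\mathbb R^d$ splits into finitely many open convex *cells* with constant activation pattern. On a cell, $\mathbf h$ and the logits are affine and the $\mathbf J_k$ are constant.

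Call a cell *regular* if the input gradient $\nabla z_1$ is not a rational linear combination of $\nabla z_2,\dots,\nabla z_C$. For binary classification, this only says that the logit is not constant on the cell. In general, for almost every output layer, all cells on which the last hidden layer is nonconstant are regular, since only countably many values of $\nabla z_1$ are excluded.

Let $U_j$ and $V_j$ be the spans of $\mathbf g(\mathbf x)$ and $\mathbf h(\mathbf x)$ as $\mathbf x$ ranges over the cell of $\mathbf x_j$. Define

$$p^*=\max_{\emptyset\ne S\subseteq[B]}\left\lceil\frac{|S|}{\dim\sum_{j\in S}U_j}\right\rceil,\qquad q^*=\max_{\emptyset\ne S\subseteq[B]}\left\lceil\frac{|S|}{\dim\sum_{j\in S}V_j}\right\rceil.$$

**Theorem 4.2.** *Fix any fully connected ReLU classifier and any $B$. For Lebesgue-almost every choice of inputs in regular cells, the odds are distinct and $p^*,q^*\le B$. Moreover, for all labels and all distinct shifts,*

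$$\operatorname{rank}\mathbf K_0=B\iff p\ge p^*\ \text{ and }\ q\ge q^*.$$

For the first layer, $V_j=\mathbb R^{d+1}$, so $q^*=\lceil B/(d+1)\rceil$.

We will use the following *partition bound*. Choose one vector in each $U_j$, and suppose these vectors split into $p$ linearly independent groups. Every $S$ has at least $|S|/p$ elements in one group, so $p^*\le p$. The same argument applies to $q^*$. Since $p^*\ge\lceil B/N\rceil$ always, equality holds when every set of at most $N$ of the $\mathbf g_j$ is independent.

### 4.3 Final Algorithm

> **Algorithm 1.** *Input:* $B$ and distinct shifts $c_1,c_2,\ldots\in[-\tau,\tau]$.
>
> For $T=1,2,\dots$:
> 1. Send the honest model with its class-1 bias shifted by $c_T$, and receive $\mathbf G(c_T)$.
> 2. Compute the moments (3).
> 3. For each $p,q\ge1$ with $p+q+1=T$, form $\mathbf K_0$ and $\mathbf K_1$.
> 4. If $\operatorname{rank}\mathbf K_0=B$ for one such pair, return the vectors certified by Proposition 4.1 and stop.

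Under Theorem 4.2, the algorithm returns every $\mathbf h_j$ after **exactly $p^*+q^*+1$ rounds**, for every $\tau>0$. It uses polynomially many arithmetic operations and one eigendecomposition.

## 5 Theoretical Evaluation

**Baseline.** We compare against the best possible attack with full control of the model. The next bound is the adaptive form of a familiar dimension count (see, e.g., Du et al., 2024).

**Proposition 5.1.** *Consider a ReLU network with $P$ parameters and cross-entropy or squared loss. Let the inputs have a joint density. Any measurable attack that recovers all inputs with positive probability within $T$ rounds has $T\ge Bd/P$. This holds even if it chooses all parameters adaptively and at random.*

### 5.1 Number of rounds

**Theorem 5.2 (high dimension).** *Consider a single-logit classifier with one hidden layer of $N\le d$ neurons, orthonormal weight rows, zero hidden biases and nonzero output weights. Let the inputs be independent standard Gaussians. For every integer $0<r<N$, with probability at least $1-B2^{-r}$, Algorithm 1 certifies all inputs within*

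$$\left\lceil\frac B{N-r}\right\rceil+\left\lceil\frac B{d+1}\right\rceil+1\quad\text{rounds}.$$

Suppose $N\to\infty$, $B/N\to\infty$ and $\log B=o(N)$, and take $r=\lceil2\log_2B\rceil$. The attack then uses at most $(1+N/d+o(1))B/N$ rounds. Since $P=N(d+2)+1$, every attack needs $(1-o(1))B/N$. Full control therefore saves at most a factor $2+o(1)$. When $N=o(d)$, **it gives no asymptotic advantage over shifting one bias**.

As an illustration, take $N=1000$ and $B=2048$ as in Diana et al. (2026), and suppose the $\mathbf g_j$ split into three independent groups. Theorem 4.2 gives 8 rounds in the dimension of HARUS ($d=561$) and 5 in that of CIFAR10 ($d=3072$). These are exact-arithmetic counts, not measurements. VGIA reports 12 rounds on CIFAR10.

For small $d$, the term $B/(d+1)$ dominates. Reading the second layer removes it. Call nonzero vectors *$\mu$-separated* if their pairwise cosines are at most $\mu<1$ in absolute value. Such a family can be exponentially large in $d$.

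**Theorem 5.3 (low dimension).** *For every $\mu\in(0,1)$ there is a constant $\kappa_\mu$ with the following property. Consider a classifier with hidden widths $N$ and $M$, zero biases, and independent centered Gaussian weights with a common variance in each layer. Let $B\ge2$ inputs be $\mu$-separated, have a joint density, and be independent of the weights. Suppose $N\ge4d$ and $\min(N,M)\ge\kappa_\mu\log^{3/2}B$. With probability at least $1-1/B$, Algorithm 1 applied to the second layer certifies all inputs within*

$$3+\kappa_\mu\left(\frac BN+\frac BM\right)\log^{3/2}B\quad\text{rounds}.$$

For comparable widths, this matches the best possible rate of CTP and VGIA up to a polylogarithmic factor.

### 5.2 Precision

A smaller shift requires more accurate gradients.

**Proposition 5.4.**

*(a) Fix a model, a batch with distinct odds, and $p,q$ with $\operatorname{rank}\mathbf K_0=B$. Take $u_t=1+\tau t/T$ with $0<\tau\le1$. There is a constant $L$, independent of $\tau$, such that gradient errors of norm at most $\eta\le\tau^{T-1}/L$ allow every $\mathbf h_j$ to be recovered within $L\eta/\tau^{T-1}$.*

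*(b) For a ReLU classifier with $P$ parameters, let $r$ be a positive integer with $rP<Bd$. Every nonempty open set of inputs contains two different batches, with the same labels, whose full gradients differ by $O(|c|^r)$ as $c\to0$.*

By (b), errors of order $\tau^r$ can make two fixed batches indistinguishable, however many shifts in $[-\tau,\tau]$ are queried. The exponent in (a) is thus asymptotically optimal in the regime where the number of rounds is.

### 5.3 Regression

For a scalar output and the loss $\frac12(z-y)^2$, the gradient is affine in the output bias. Two rounds reveal everything that this bias can, so Proposition 5.1 forces $B\le2P/d$. We therefore allow arbitrarily small perturbations of the first layer, under which no record changes its activation pattern.

Let $\mathbf g_j$ now be the derivative of $z$ with respect to the first-layer pre-activations. Call a batch *splittable* if it can be partitioned into at most $\lfloor(d+1)/2\rfloor$ groups such that the $\mathbf g_j$ in the union of any one or two groups are linearly independent.

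**Theorem 5.5.** *Consider a fully connected ReLU network with squared loss, and let $B\ge2$.*

*(a) There is an attack using $B+2$ rounds and first-layer perturbations of norm at most $\tau$ that, for every batch, certifies a wrong answer with probability zero. For almost every splittable batch with no vanishing pre-activation, and all sufficiently small $\tau$, it recovers and certifies all inputs and targets with probability one. It uses polynomially many arithmetic operations and one eigendecomposition.*

*(b) With the weights and inputs of Theorem 5.2, the batch is splittable with probability at least $1-d^22^{-r}$ if*

$$B\le\left\lfloor\frac{N-r}2\right\rfloor\left\lfloor\frac{d+1}2\right\rfloor.$$

*With one hidden layer, Gaussian weights, zero biases and fixed $\mu$-separated inputs, it is splittable with probability at least $1-1/(Nd)$ if $\max(B,d)\le Nd/(\kappa_\mu\log^{3/2}(Nd))$, for a suitable constant $\kappa_\mu$.*

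*(c) With one hidden layer, the gradients at all parameters that preserve the batch's activation patterns determine at most $N(d+1)+1$ targets, even if the inputs are known.*

In the first model of (b), with $\log d=o(N)$, the largest batch recoverable without a crossing therefore lies between $(\frac14-o(1))Nd$ and $(1+o(1))Nd$.

## 6 Conclusion and Future Works

Verifiable gradient inversion does not require geometric isolation. One bias of a classifier exposes the inputs of arbitrarily large batches. For one-hidden-layer regression, crossing hyperplanes becomes necessary only at batch sizes of order $Nd$.

We have run no experiments. The certificates assume exact gradients, and the constant $L$ in Proposition 5.4 depends on the batch and may be large. Certificates for finite precision, and attacks that let the hidden layers keep training, remain open.

## Impact Statement

These results show that closeness to an honest model is not a privacy guarantee. They support adding noise to updates and limiting repeated queries on the same batch. The attack could be misused, and we describe it so that audits can account for it.

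## References

- Bakarsky et al. SPEAR++: Scaling gradient inversion via sparsely-used dictionary learning. arXiv:2510.24200, 2025.
- Carletti, Foggia, Mazzocca, Parrella, Vento. On the detectability of active gradient inversion attacks in federated learning. arXiv:2511.10502, 2025.
- De Lathauwer. A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization. *SIAM J. Matrix Anal. Appl.*, 2006.
- Diana, Nusser, Xu, Neglia. Cutting through privacy: A hyperplane-based data reconstruction attack in federated learning. *UAI*, 2025.
- Diana, Xu, Nusser, Neglia. No more guessing: A verifiable gradient inversion attack in federated learning. arXiv:2604.15063, 2026.
- Dimitrov, Baader, Müller, Vechev. SPEAR: Exact gradient inversion of batches in federated learning. *NeurIPS*, 2024.
- Du et al. SoK: On gradient leakage in federated learning. arXiv:2404.05403, 2024.
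- Fowl, Geiping, Czaja, Goldblum, Goldstein. Robbing the Fed: Directly obtaining private data in federated learning with modified models. *ICLR*, 2022.
- Ho, Kalman. Effective construction of linear state-variable models from input/output functions. *Regelungstechnik*, 1966.
- Johnston, Lovitz, Vijayaraghavan. Computing linear sections of varieties: Quantum entanglement, tensor decompositions and beyond. *FOCS*, 2023.
- Mayo, Antoulas. A framework for the solution of the generalized realization problem. *Linear Algebra Appl.*, 2007.
- McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory A*, 1988.
- Oymak, Soltanolkotabi. Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks. *IEEE J. Sel. Areas Inf. Theory*, 2020.
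- Rado. A theorem on independence relations. *Quart. J. Math.*, 1942.
- Shariati, Alambardar Meybodi. Cascading gradient inversion via LT-code inspired peeling in federated learning. arXiv:2609.09659, 2026.
- Sørensen, De Lathauwer. Blind signal separation via tensor decomposition with Vandermonde factor: Canonical polyadic decomposition. *IEEE Trans. Signal Process.*, 2013.
- Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- Vero, Balunović, Dimitrov, Vechev. TabLeak: Tabular data leakage in federated learning. *ICML*, 2023.
- Wang, Lee, Lei. Reconstructing training data from model gradient, provably. *AISTATS*, 2023.
- Wen, Geiping, Fowl, Goldblum, Goldstein. Fishing for user data in large-batch federated learning via gradient magnification. *ICML*, 2022.
- Zhu, Liu, Han. Deep leakage from gradients. *NeurIPS*, 2019.

## A Proofs

We repeatedly use the fact that a real-analytic function on a connected open set either vanishes identically or is nonzero almost everywhere.

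### A.1 Proof of Proposition 4.1

Let $\mathbf A$ and $\mathbf E$ be the matrices with $j$-th columns

$$(\mathbf g_j;\lambda_j\mathbf g_j;\dots;\lambda_j^{p-1}\mathbf g_j)\qquad\text{and}\qquad(\mathbf h_j;\lambda_j\mathbf h_j;\dots;\lambda_j^{q-1}\mathbf h_j).$$

Put $\Omega=\operatorname{diag}(\omega_j)$ and $\Lambda=\operatorname{diag}(\lambda_j)$. By (4),

$$\mathbf K_0^\top=\mathbf E\,(\Omega\mathbf A^\top),\qquad\mathbf K_1^\top=\mathbf E\Lambda\,(\Omega\mathbf A^\top).$$

Thus $\operatorname{rank}\mathbf K_0\le B$, with equality exactly when $\mathbf A$ and $\mathbf E$ both have full column rank. In that case $(\mathbf K_0^\top)^+=(\Omega\mathbf A^\top)^+\mathbf E^+$, and

$$\mathbf K_1^\top(\mathbf K_0^\top)^+=\mathbf E\Lambda\mathbf E^+.$$

This matrix multiplies column $j$ of $\mathbf E$ by $\lambda_j>0$ and vanishes on the orthogonal complement of the columns. Column $j$ begins with $\mathbf h_j$, whose last entry is 1. ∎

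### A.2 Proof of Theorem 4.2

**Lemma A.1.** *Let $\mathbf f$ be $\mathbf g$ or $\mathbf h$. If $\sum_{m<p}\lambda^m\langle\mathbf a_m,\mathbf f\rangle$ vanishes on a regular cell for constant vectors $\mathbf a_m$, then each $\langle\mathbf a_m,\mathbf f\rangle$ vanishes there.*

*Proof.* Let $\Gamma$ be the additive group generated by $\nabla z_2,\dots,\nabla z_C$. Multiplying by $Q^p$ gives

$$\sum_{m<p}e^{mz_1}\,Q^{p-m}\langle\mathbf a_m,\mathbf f\rangle=0.$$

We have $p-m\ge1$. By (1), or because $\mathbf h$ is affine, the $m$-th term is therefore a finite sum of polynomials times exponentials $e^{\langle\nu,\mathbf x\rangle}$ with $\nu\in m\nabla z_1+\Gamma$. Regularity makes these cosets pairwise disjoint. On any open set, exponentials with distinct frequencies are linearly independent over the polynomials. Hence each term vanishes, and $Q>0$ gives the claim. ∎

There are finitely many ways to assign regular cells to the records, so fix one.

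Applying the lemma to the constant coordinate of $\mathbf h$ shows that $\lambda$ is nonconstant on each of these cells. Since $\lambda$ is analytic there, the odds are distinct almost everywhere. The chain rule also gives $U_j\ne0$. Clearly $V_j\ne0$, so $p^*,q^*\le B$.

As $\mathbf x_j$ ranges over its cell, the lemma says that the possible values of column $j$ of $\mathbf A$ have orthogonal complement $(U_j^\perp)^p$. They therefore span $U_j^p$, the direct sum of $p$ copies of $U_j$. Choose a finite spanning set $X_j$ of these values.

Rado's theorem (1942) states that finite sets of vectors $X_1,\dots,X_B$ have linearly independent representatives if and only if $\bigcup_{j\in S}X_j$ has rank at least $|S|$ for every $S$. Here the condition reads

$$p\,\dim\sum_{j\in S}U_j\ge|S|\quad\text{for all }S,$$

which is $p\ge p^*$.

If it holds, some $B\times B$ minor of $\mathbf A$ is nonzero at a point of the product of the cells. This minor is analytic, so it is nonzero almost everywhere. If the condition fails for some $S$, the columns indexed by $S$ are always dependent.

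The same argument applies to $\mathbf E$ and $q^*$. Neither matrix depends on the labels or the shifts, so the rank criterion of A.1 completes the proof. ∎

### A.3 Proof of Proposition 5.1

Condition on the attack's randomness. For classification there are finitely many label vectors, so fix one. For regression, the targets are fixed and the density is that of the inputs given the targets.

We prove the following by induction on $T$. Let $\varphi$ be an injective analytic map from an open subset of $\mathbb R^m$ to ordered input tuples, with $m>TP$. Then a deterministic $T$-round attack recovers $\varphi(\xi)$ only for $\xi$ in a null set.

For $T=0$, the output is fixed and matches at most $B!$ tuples.

For $T\ge1$, fix the first query. On each connected component of the domain, every first-layer pre-activation is analytic in $\xi$, so it is identically zero or nonzero almost everywhere. Remove the zero sets of those not identically zero, and repeat layer by layer. The gradient is then analytic on an open set of full measure. Off a further null set, it has locally constant rank $r\le P$.

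The analytic constant-rank theorem gives countably many charts $(\xi',\xi'')\in\mathbb R^r\times\mathbb R^{m-r}$ in which the gradient depends only on $\xi'$. For fixed $\xi'$, the remaining rounds form a deterministic attack on a family of dimension $m-r>(T-1)P$. Induction and Fubini's theorem prove the claim.

Taking $m=Bd$ and $\varphi$ the identity proves the proposition. ∎

### A.4 Proofs of Theorems 5.2 and 5.3

The arguments in the next lemma are standard; see Odlyzko (1988) and Oymak and Soltanolkotabi (2020).

**Lemma A.2.** *Let $\mathbf s_1,\dots,\mathbf s_m\in\{0,1\}^N$.*

*(a) If they are independent and uniform, they are linearly dependent with probability at most $2^{m-N}$.*

*(b) Suppose $(\mathbf s_j)_i=\mathbb 1_{\langle\mathbf w_i,\mathbf a_j\rangle>0}$, where the $\mathbf w_i$ are independent isotropic Gaussians and the $\mathbf a_j$ are fixed and $\mu$-separated. Then they are linearly dependent with probability at most*

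$$m\exp\left(-\frac{\alpha_\mu N}{m\sqrt{\log 2m}}\right),$$

*where $\alpha_\mu>0$ depends only on $\mu$.*

*Proof.* (a) A subspace of dimension $i$ projects injectively onto some $i$ coordinates, so it contains at most $2^i$ binary vectors. Sum $2^{i-N}$ over $i<m$.

(b) Let $\rho$ be the matrix of cosines of the $\mathbf a_j$. Each row of $[\mathbf s_1\cdots\mathbf s_m]$ has second-moment matrix

$$\Sigma=\tfrac14\mathbf 1\mathbf 1^\top+\tfrac1{2\pi}\arcsin\rho=\tfrac14\mathbf 1\mathbf 1^\top+\sum_{k\ge0}b_k\,\rho^{\circ(2k+1)}.$$

The arcsine and the powers are entrywise, and $b_k=\Theta((k+1)^{-3/2})$ is positive. Every power is positive semidefinite by the Schur product theorem. By diagonal dominance, it is at least $\mathbf I/2$ once $m\mu^{2k+1}\le1/2$. Summing over these $k$ gives $\lambda_{\min}(\Sigma)\ge\alpha_\mu/\sqrt{\log2m}$.

By the matrix Chernoff bound (Tropp, 2012, Theorem 1.1), a sum $\mathbf X$ of independent positive semidefinite $m\times m$ matrices of norm at most $R$ is singular with probability at most $m\,e^{-\lambda_{\min}(\mathbb E\mathbf X)/R}$. Apply this to the outer products of the $N$ rows, with $R=m$. ∎

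**Proof of Theorem 5.2.** The activation vectors $\mathbf s_j$ are independent and uniform. With output weights $\mathbf v$, we have $\mathbf g_j=\mathbf v\circ\mathbf s_j$.

Split the batch into $\lceil B/(N-r)\rceil$ groups of size at most $N-r$. By Lemma A.2(a), all groups are linearly independent with probability at least $1-B2^{-r}$. In that event every $\mathbf g_j$ is nonzero. The weight matrix $\mathbf W$ has independent rows, so $\nabla z_1=\mathbf W^\top\mathbf g_j\ne0$ and the cells are regular. Theorem 4.2 and the partition bound give the result. ∎

**Proof of Theorem 5.3.** Let $\mathbf W$ be the first weight matrix, and let $\mathbf s_j,\mathbf s'_j$ be the activation vectors of the two hidden layers.

*Separation after one layer.* Let $a,b$ be standard Gaussians with correlation at most $\mu$. Since

$$(a-b)^2\le2(a_+-b_+)^2+2(a_--b_-)^2,$$

symmetry gives $\mathbb E(a_+-b_+)^2\ge(1-\mu)/2$. Hence $\mathbb E[a_+b_+]/\mathbb E[a_+^2]\le(1+\mu)/2$. By Bernstein's inequality, the nonnegative vectors $\operatorname{ReLU}(\mathbf W\mathbf x_j)$ are $(3+\mu)/4$-separated, except with probability $O(B^2)e^{-\Omega_\mu(N)}$.

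By Hoeffding's inequality, every input activates at least $N/4\ge d$ first-layer neurons, except with probability $Be^{-N/8}$. Any $d$ rows of $\mathbf W$ are almost surely independent, so $\mathbf h_j$ then determines $\mathbf x_j$. For large $\kappa_\mu$, these two failure probabilities total at most $1/(2B)$.

*Independent groups.* Take a small constant $\epsilon=\epsilon(\mu)$. Split the batch into as few groups of size at most $\epsilon N/\log^{3/2}B$ as possible. By Lemma A.2(b), the $\mathbf s_j$ in a group of size $m\le B$ are dependent with probability at most $mB^{-5}$.

Conditionally on $\mathbf W$ and the separation above, the same holds for the $\mathbf s'_j$ with $M$ in place of $N$. The total failure probability is at most $2B^{-4}\le1/(2B)$.

*Applying Theorem 4.2.* On these events, $\mathbf s_j'\ne0$. The last hidden layer is then linear and nonzero on the cell of $\mathbf x_j$, hence nonconstant. The output rows $\mathbf v_k$ are Gaussian, so almost surely this cell is regular and the gradients $\nabla z_k$ are pairwise distinct.

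The functions $e^{z_k}$ are then linearly independent, and (1) shows that $U_j$ contains

$$\mathbf J_1-\mathbf J_C=\mathbf s'_j\circ(\mathbf v_1-\mathbf v_C).$$

Taking a difference along the first coordinate within the cell shows that $V_j$ contains $(\mathbf s_j\circ\mathbf W\mathbf e_1,0)$. Almost surely, neither $\mathbf v_1-\mathbf v_C$ nor $\mathbf W\mathbf e_1$ has a zero entry. For large $\kappa_\mu$, the partition bound gives

$$p^*\le1+\kappa_\mu\frac BM\log^{3/2}B,\qquad q^*\le1+\kappa_\mu\frac BN\log^{3/2}B.$$

The inputs have a density and are independent of the weights, so they almost surely avoid the null set of Theorem 4.2. ∎

### A.5 Proof of Proposition 5.4

(a) For these nodes,

$$\sum_t|\gamma_{m,t}|\le2^m\left(\frac T\tau\right)^{T-1}\frac{2^{T-1}}{(T-1)!}\le\left(\frac{4e}\tau\right)^{T-1}.$$

So each moment has error at most $\eta(4e/\tau)^{T-1}$.

The matrices $\mathbf A,\mathbf E,\Lambda$ do not depend on $\tau$, and each $\omega_j$ extends to a positive continuous function of $\tau\in[0,1]$. The exact pairs $(\mathbf K_0,\mathbf K_1)$ therefore lie in a compact set on which $\mathbf K_0$ has rank $B$ and the $B$ nonzero eigenvalues are simple.

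Truncate $\mathbf K_0$ to rank $B$ before taking the pseudoinverse, and keep the $B$ eigenvalues of largest modulus. This decoder is smooth near the compact set. It is hence uniformly Lipschitz on balls of a fixed radius around its points, which proves (a).

(b) Choose a ball in the open set that lies within one product of cells and is centered at a tuple of distinct inputs. Make it small enough that no two of its points are permutations of each other.

The Taylor coefficients in $c$ of the full gradient, of orders $0,\dots,r-1$, define a continuous map from this ball to $\mathbb R^{rP}$. Since $rP<Bd$, invariance of domain shows that the map is not injective. Apply Taylor's theorem to two points with the same image. ∎

### A.6 Proof of Theorem 5.5

**(a) Queries.** Put $\mathbf R_j=\mathbf g_j\bar{\mathbf x}_j^\top$. Let $\Delta$ be a perturbation of the first layer that preserves all activation patterns. It leaves $\mathbf g_j$ unchanged and adds $\langle\Delta,\mathbf R_j\rangle$ to $z(\mathbf x_j)$. The first-layer gradient is therefore

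$$\mathbf G(\Delta)=\frac1B\sum_j\big(z(\mathbf x_j)-y_j+\langle\Delta,\mathbf R_j\rangle\big)\mathbf R_j.\tag{5}$$

The server queries $\Delta=0$ and $B$ independent uniform points $\Delta_t$ of the ball of radius $\tau$. For small $\tau$, it obtains

$$\mathbf Y_t=\mathbf G(\Delta_t)-\mathbf G(0)=\sum_jF_{tj}\mathbf R_j,\qquad F_{tj}=\langle\Delta_t,\mathbf R_j\rangle/B.$$

**An independence property.** Let $\Phi$ be the symmetric bilinear map on matrices defined by

$$\Phi(\mathbf a\mathbf x^\top,\mathbf b\mathbf y^\top)=(\mathbf a\wedge\mathbf b)\otimes(\mathbf x\wedge\mathbf y).$$

It satisfies $\Phi(\mathbf X,\mathbf X)=0$ when $\mathbf X$ has rank one. We claim that, for almost every splittable batch,

$$\text{the tensors }\Phi(\mathbf R_i,\mathbf R_j),\ i<j,\text{ are linearly independent.}\tag{6}$$

Fix the cells, and hence the $\mathbf g_j$. Temporarily treat the $\bar{\mathbf x}_j$ as free vectors of $\mathbb R^{d+1}$. Give the records of group $a$ pairwise nonparallel nonzero vectors in the plane $\Pi_a=\operatorname{span}(\mathbf e_{2a-1},\mathbf e_{2a})$.

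Each $\bar{\mathbf x}_i\wedge\bar{\mathbf x}_j$ is then a nonzero element of one summand of $\bigoplus_{a\le b}\Pi_a\wedge\Pi_b$. Pairs in the same summand come from the same one or two groups, so their $\mathbf g_i\wedge\mathbf g_j$ are independent. Thus (6) holds at this point.

A minor witnessing it is a nonzero polynomial, homogeneous in each $\bar{\mathbf x}_j$. It remains a nonzero polynomial when the last coordinates are set to 1, which proves the claim.

Property (6) has two consequences. First, the $\mathbf R_j$ are independent: apply $\Phi(\cdot,\mathbf R_i)$ to a linear relation, for each $i$. In particular, $F$ is almost surely invertible. Second, the only rank-one matrices in their span are multiples of the $\mathbf R_j$, because

$$\Phi\Big(\sum_j a_j\mathbf R_j,\sum_j a_j\mathbf R_j\Big)=2\sum_{i<j}a_ia_j\,\Phi(\mathbf R_i,\mathbf R_j).$$

**Reconstruction.** Following De Lathauwer (2006), solve the linear system

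$$\sum_{s,t}Z_{st}\,\Phi(\mathbf Y_s,\mathbf Y_t)=0$$

for symmetric $Z$. By (6), its solutions are exactly the matrices $F^{-\top}DF^{-1}$ with $D$ diagonal.

For two independent Gaussian solutions $Z,Z'$, the matrix $Z'Z^{-1}=F^{-\top}D'D^{-1}F^\top$ almost surely has simple eigenvalues. Its eigenvectors give the rows of $F^{-1}$ up to scale. These give each $\mathbf R_j$ up to scale, and hence $\mathbf x_j$. Equation (5) at $\Delta=0$ then determines the targets.

**Verification.** The server checks that its candidate satisfies (6) and keeps its activation patterns throughout the ball. The second check is explicit, since each pre-activation is affine in $\Delta$ under a fixed pattern. It then queries a fresh uniform $\Delta$ and accepts if the response equals the candidate's gradient.

Suppose a candidate passes with positive probability. The ball splits into finitely many pieces on which the true batch has constant activation patterns. On one piece, two affine maps of the form (5) agree on a set of positive measure, so they coincide.

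The ranges of their linear parts are the spans of the respective matrices $\mathbf R_j$, and the candidate's span has dimension $B$. The $B$ true matrices on this piece are thus independent rank-one elements of that span. They must be multiples of distinct candidate matrices, so the inputs agree. The activation patterns then agree too, and comparing constant terms shows that the targets agree.

**(b)** Here $\mathbf g_j=\mathbf v\circ\mathbf s_j$, and there are at most $d^2$ unions of one or two groups.

In the first model, use groups of size at most $\lfloor(N-r)/2\rfloor$ and apply Lemma A.2(a).

In the second, separation implies $d\ge2$. Use groups of size at most $\lceil2B/d\rceil$. Each union has size $m\le6N/(\kappa_\mu\log^{3/2}(Nd))$, which is at most $N$ for large $\kappa_\mu$. Lemma A.2(b) bounds the total failure probability by

$$d^2N(Nd)^{-\alpha_\mu\kappa_\mu/6},$$

which is at most $1/(Nd)$ for large $\kappa_\mu$.

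**(c)** At parameters that preserve the activation vectors,

$$z(\mathbf x_j)=b+\sum_iv_i(\mathbf s_j)_i\langle\bar{\mathbf w}_i,\bar{\mathbf x}_j\rangle,$$

where $\bar{\mathbf w}_i$ includes the bias of neuron $i$. The full gradient thus depends on the targets only through the linear map

$$\mathbf y\mapsto\Big(\sum_jy_j,\ \sum_jy_j\mathbf s_j\bar{\mathbf x}_j^\top\Big).$$

Target $y_j$ can be determined only if $\mathbf e_j$ lies in the row space of this map. That space has dimension at most $N(d+1)+1$. ∎

## B Technical details

### B.1 Reconstruction of labels

Once the inputs are known, one first-layer gradient gives

$$\sum_j\sum_{k<C}\mathbb 1_{y_j=k}\,\mathbf J_k(\mathbf x_j)\bar{\mathbf x}_j^\top.$$

If these $B(C-1)$ matrices are independent, which the server can check, a linear system returns all labels without further rounds.

Independence holds for almost every batch that splits into at most $d+1$ groups, within each of which the vectors $\mathbf J_k(\mathbf x_j)$, $k<C$, are independent. To see this, substitute $\bar{\mathbf x}_j=\mathbf e_a$ for the records of group $a$ and use the polynomial argument of A.6. In Theorem 5.2, this covers $B\le(N-r)(d+1)$. When the matrices are dependent, we claim recovery of the inputs only.

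### B.2 Unknown batch size and repeated inputs

Consider the first layer and merge repeated inputs. Equations (2) and (4) still hold, with $1/B$ replaced by positive frequencies. The decoder does not need $B$, so it succeeds once $\mathbf A$ and $\mathbf E$, formed from the distinct inputs, have full column rank. The frequencies follow from $\Omega=\mathbf A^+\mathbf K_0(\mathbf E^\top)^+$.

To verify a candidate, the server checks that it has distinct odds, positive frequencies and nonzero $\mathbf g_j$. It then compares the predicted and observed values of $\mathbf G(c)-\mathbf G(c_1)$ at a fresh uniform $c\in[-\tau,\tau]$.

Distinct rational functions agree at only finitely many points. Acceptance with positive probability therefore forces equal poles and residues. If the distinct true inputs also have distinct odds and nonzero $\mathbf g_j$, each residue has row space spanned by one $\bar{\mathbf x}_j$. Under this condition, a wrong set of inputs is accepted with probability zero.
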